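\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Generalized Ordinal Nash Games: A Direct Approach via Brouwer's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Generalized ordinal Nash games with lower hemicontinuous, open and convex valued preference maps are known to have equilibria. Bueno, Cotrina and Garc\'ia proved this by solving a quasivariational inequality. We give a short proof of their theorem, under the same assumptions, by applying Brouwer's theorem once to an explicit map. No utility maximization, variational inequality, selection theorem or set-valued fixed point theorem is involved.
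\end{abstract}

\section{Introduction and Motivation}

Games in which the choices of the rivals restrict the strategies available to a player go back to Debreu~\cite{Debreu}, and they underlie the Arrow--Debreu proof of the existence of competitive equilibria~\cite{AD}. Shafer and Sonnenschein~\cite{SS} extended the theory to preferences that need not be complete or transitive. More recently, Bueno, Cotrina and Garc\'ia~\cite[Theorem~3.6]{BCG} obtained an equilibrium when the strict preference maps are lower hemicontinuous with open and convex values.

The proof in~\cite{BCG} builds an operator from convex hulls of unit normal vectors and shows that it is upper hemicontinuous. It then solves a quasivariational inequality by a theorem of Shih and Tan~\cite{ST}, and shows that the solution is an equilibrium. Sultana and Valecha~\cite{SV} follow the same scheme. The simplest earlier route that we know is to note that the preference maps have open graphs, by a result of Zhou~\cite{Zhou}, and then to argue as in~\cite{SS}. That argument maximizes an artificial utility, applies Berge's maximum theorem, checks that the convex hull of the set of maximizers is still upper hemicontinuous, and ends with Kakutani's theorem. One can also combine a continuous selection theorem with a theorem of Kakutani type, as in Gale and Mas-Colell~\cite{GM} or Yannelis and Prabhakar~\cite{YP}.

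On the other hand, Brouwer's theorem was enough for Nash~\cite{Nash} in finite games, and for Geanakoplos~\cite{Gea} in games with concave payoffs. Nash averages the current strategy of each player with those pure strategies that improve on it. The purpose of this note is to make his formula work in the setting of~\cite{BCG}. The obstacle is that a strategy which is feasible at one profile may be infeasible at profiles arbitrarily close to it. We remove this obstacle by projecting every term of the average, including the current strategy, onto the constraint set. To our knowledge this proof is new, although the two propositions that prepare it are known facts.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:main} contains the proof, followed by a comparison with the earlier arguments.

\section{Preliminaries}\label{sec:prel}

We work in the setting of~\cite{BCG}. Let $I$ be a finite set of players, and let $X_\nu\subset\R^{n_\nu}$ be the strategy set of player $\nu\in I$. Put $X=\prod_{\nu\in I}X_\nu\subset\R^n$, and write $x=(x^\nu,x^{-\nu})$ to separate the strategy of player $\nu$ from those of the rivals. Player $\nu$ has a binary relation $\succeq_\nu$ on $\R^n$, with asymmetric part $\succ_\nu$. The strict improvements of this player at $x$ form the set
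\[
U^s_\nu(x)=\{y\in\R^{n_\nu}\::\:(y,x^{-\nu})\succ_\nu x\}.
\]
An asymmetric relation is irreflexive, so
\begin{equation}\label{eq:irr}
x^\nu\notin U^s_\nu(x),\quad\text{for all }x.
\end{equation}

Player $\nu$ must choose from a constraint set $K_\nu(x^{-\nu})\subset X_\nu$. We regard $K_\nu$ as a map on $X$, write its values as $K_\nu(x)$, and put $K(x)=\prod_{\nu\in I}K_\nu(x)$. A profile $\hat x\in X$ is a \emph{generalized Nash equilibrium} when
\[
\hat x\in K(\hat x)\qquad\text{and}\qquad U^s_\nu(\hat x)\cap K_\nu(\hat x)=\emptyset,\quad\text{for all }\nu\in I.
\]

A set-valued map $\Phi$ is \emph{lower hemicontinuous} if $\{x:\Phi(x)\cap V\neq\emptyset\}$ is open for every open set $V$, \emph{upper hemicontinuous} if $\{x:\Phi(x)\subset V\}$ is open for every open set $V$, and \emph{continuous} if it is both. Let $x_k\to x$. Taking for $V$ the $\varepsilon$-neighbourhoods of a point and of $\Phi(x)$, respectively, gives the only two consequences that we use.
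\begin{itemize}
\item[(L)] If $\Phi$ is lower hemicontinuous, each $v\in\Phi(x)$ is the limit of points $v_k\in\Phi(x_k)$, defined for all large $k$.
\item[(U)] If $\Phi$ is upper hemicontinuous with closed values, $v_k\in\Phi(x_k)$ and $v_k\to v$, then $v\in\Phi(x)$.
\end{itemize}
All norms and distances are Euclidean.

\section{Direct Approach}\label{sec:main}

We rely on three classical facts.
\begin{itemize}
\item \emph{Separation.} If $C\subset\R^m$ is convex, possibly empty, and $y\notin C$, then some unit vector $p$ satisfies $\inner{p}{u-y}\leq0$ for all $u\in C$.
\item \emph{Nearest points.} A non-empty, closed and convex subset of $\R^m$ contains exactly one point nearest to any given point.
\item \emph{Brouwer's theorem.} A continuous map from a non-empty, compact and convex subset of $\R^m$ into itself has a fixed point.
\end{itemize}
The first subsection treats the preferences and the constraints separately. The second one proves the theorem.

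\subsection{Two Continuity Properties}

We begin with the open graph property, see Zhou~\cite{Zhou}. The limit argument in its proof is the usual one for normal cone maps, compare~\cite[Proposition~2.1]{SV}.

\begin{proposition}\label{prop:G}
If $U^s_\nu$ is lower hemicontinuous with open and convex values, then
\[
G_\nu:=\{(x,y)\in X\times X_\nu\::\:y\notin U^s_\nu(x)\}
\]
is closed in $X\times X_\nu$.
\end{proposition}
\begin{proof}
Let $(x_k,y_k)\in G_\nu$ converge to $(x,y)\in X\times X_\nu$. By separation, there are unit vectors $p_k$ with $\inner{p_k}{u-y_k}\leq0$ for all $u\in U^s_\nu(x_k)$. Passing to a subsequence, $p_k$ converges to a unit vector $p$, and (L) gives $\inner{p}{u-y}\leq0$ for all $u\in U^s_\nu(x)$. Thus $U^s_\nu(x)$ contains no point $y+tp$ with $t>0$. Being open, it does not contain $y$.
\end{proof}

The second property is the familiar continuity of the projection onto a moving convex set.

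\begin{proposition}\label{prop:P}
Let $X_\nu$ be compact, and let $K_\nu$ be continuous with non-empty, closed and convex values. For $x,z\in X$, denote by $P_\nu(x,z)$ the point of $K_\nu(x)$ nearest to $z^\nu$. Then $P_\nu:X\times X\to X_\nu$ is continuous.
\end{proposition}
\begin{proof}
Let $(x_k,z_k)\to(x,z)$ and $y_k=P_\nu(x_k,z_k)$. As $X_\nu$ is compact, it suffices to show that every cluster point $y$ of $(y_k)$ equals $P_\nu(x,z)$, and we may assume that $y_k\to y$. By (U), $y\in K_\nu(x)$. By (L), each $v\in K_\nu(x)$ is a limit of points $v_k\in K_\nu(x_k)$. From $\|y_k-z_k^\nu\|\leq\|v_k-z_k^\nu\|$ we get $\|y-z^\nu\|\leq\|v-z^\nu\|$. Hence $y=P_\nu(x,z)$.
\end{proof}

\subsection{The Existence Result}

We can now prove the theorem of Bueno, Cotrina and Garc\'ia. The map~\eqref{eq:f} below is modelled on that of Nash~\cite{Nash}. Measuring an improvement by the distance to $G_\nu$ is an idea of Shafer and Sonnenschein~\cite{SS}, and averaging over a finite subcover is a standard device, see Browder~\cite{Browder}.

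\begin{theorem}[{\cite[Theorem~3.6]{BCG}}]\label{thm:main}
Suppose that, for every $\nu\in I$,
\begin{enumerate}
\item the set $X_\nu$ is non-empty, compact and convex;
\item the map $K_\nu$ is continuous, and its values are non-empty, closed and convex;
\item the values of $U^s_\nu$ are open and convex;
\item the map $U^s_\nu$ is lower hemicontinuous.
\end{enumerate}
Then the game has a generalized Nash equilibrium.
\end{theorem}
\begin{proof}
The set $G_\nu$ is non-empty by~\eqref{eq:irr}. For $x,z\in X$, put
\[
g_\nu(x,z):=\dist\big((x,P_\nu(x,z)),\,G_\nu\big).
\]
By Propositions~\ref{prop:G} and~\ref{prop:P}, the function $g_\nu\geq0$ is continuous and
\begin{equation}\label{eq:g}
g_\nu(x,z)>0\quad\iff\quad P_\nu(x,z)\in U^s_\nu(x).
\end{equation}

Suppose that there is no equilibrium. The set $F=\{x\in X:x\in K(x)\}$ is compact, by (U). For each $x\in F$ there are $\nu\in I$ and $z\in X$ with $z^\nu\in K_\nu(x)\cap U^s_\nu(x)$. Then $P_\nu(x,z)=z^\nu$, so $g_\nu(x,z)>0$. The relatively open sets $\{x\in X:g_\nu(x,z)>0\}$ therefore cover $F$, and there is a finite set $Z\subset X$ such that
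\begin{equation}\label{eq:Z}
\text{each $x\in F$ satisfies $g_\nu(x,z)>0$ for some $\nu\in I$ and some $z\in Z$.}
\end{equation}
Define a continuous map $f=(f_\nu)_{\nu\in I}$ on $X$ by
\begin{equation}\label{eq:f}
f_\nu(x):=\frac{P_\nu(x,x)+\sum_{z\in Z}g_\nu(x,z)\,P_\nu(x,z)}{1+\sum_{z\in Z}g_\nu(x,z)}.
\end{equation}
This is a convex combination of points of $K_\nu(x)$, so $f(x)\in K(x)\subset X$. By Brouwer's theorem, $f$ has a fixed point $\hat x$, and then $\hat x\in F$. In particular $P_\nu(\hat x,\hat x)=\hat x^\nu$, and the equation $f_\nu(\hat x)=\hat x^\nu$ reduces to
\[
\Big(\sum_{z\in Z}g_\nu(\hat x,z)\Big)\,\hat x^\nu=\sum_{z\in Z}g_\nu(\hat x,z)\,P_\nu(\hat x,z).
\]
By~\eqref{eq:Z}, there is a player $\nu$ whose weights $g_\nu(\hat x,z)$ are not all zero. For this player, \eqref{eq:g} gives $\hat x^\nu\in\conv U^s_\nu(\hat x)=U^s_\nu(\hat x)$, which contradicts~\eqref{eq:irr}.
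\end{proof}

\begin{remark}
This proof shares Proposition~\ref{prop:G} and the distance to $G_\nu$ with the route through~\cite{Zhou,SS}. Every other tool on that route is dropped or replaced by a special case. Berge's theorem is replaced by Proposition~\ref{prop:P}, the result on convex hulls of upper hemicontinuous maps is not needed, and Kakutani's theorem is replaced by Brouwer's. Nor do we repeat the approximation and passage to the limit by which Kakutani's theorem is derived from Brouwer's. The reason is that the weight of an improvement vanishes continuously as it ceases to be one. A player with no feasible improvement is simply sent to the nearest feasible point, so the map never has to jump or become set-valued.
\end{remark}

The remaining topological ingredient cannot be weakened, because Theorem~\ref{thm:main} contains Brouwer's theorem.

\begin{example}
Let $C\subset\R^m$ be non-empty, compact and convex, and let $h:C\to C$ be continuous. Take two players who are indifferent between all profiles, so that $U^s_1$ and $U^s_2$ have empty values, and put
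\[
X_1=X_2=C,\qquad K_1(x)=\{h(x^2)\},\qquad K_2(x)=\{x^1\}.
\]
Theorem~\ref{thm:main} applies, and the equilibria are the pairs $(c,c)$ with $h(c)=c$.
\end{example}

The same proof gives the theorem of Shafer and Sonnenschein~\cite{SS}. Here the constraints may depend on the whole profile, and the preferences are given only on the strategy sets.

\begin{corollary}
For every $\nu\in I$, let $X_\nu$ and $K_\nu:X\tos X_\nu$ satisfy assumptions~1 and~2 of Theorem~\ref{thm:main}. Let $U_\nu:X\tos X_\nu$ have a graph that is open in $X\times X_\nu$, with $x^\nu\notin\conv U_\nu(x)$ for all $x\in X$. Then some $\hat x\in K(\hat x)$ satisfies $U_\nu(\hat x)\cap K_\nu(\hat x)=\emptyset$ for all $\nu\in I$.
\end{corollary}
\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with $U_\nu$ in place of $U^s_\nu$. The set $G_\nu$ is now closed by hypothesis, and we never used that $K_\nu(x)$ is independent of $x^\nu$. The argument ends with $\hat x^\nu\in\conv U_\nu(\hat x)$, which is again a contradiction.
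\end{proof}

\end{document}
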